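\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\Lip}{\mathrm{Lip}_L}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Estimation Rates for Lipschitz-Regularized $\alpha$-Divergences with Arbitrary Target Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

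\begin{abstract}
Chen, Gu, Katsoulakis, Rey-Bellet and Zhu proved that the Lipschitz-regularized $\alpha$-divergence $D_\alpha^L(P\|Q)$ on $\R^d$ is finite for every target $Q$ once the source $P$ has a first moment. Their finite-sample bound, however, needs more than $2d$ moments of $P$ and more than $4d$ moments of $Q$. We develop the finite-sample theory under the hypothesis of the finiteness theorem alone. We first show that the divergence is weakly continuous in the target, and find its optimal modulus of continuity for $\alpha>1$. For $\alpha>1$ and $d\ge3$, we then determine, up to constants, the worst-case error of the empirical divergence over arbitrary targets, for every integrable tail bound on $P$. If the tail of $P$ is at most $t^{-s}$, the rate $m^{-1/d}+n^{-1/d}$ holds for all targets if and only if $s>1+\frac{\alpha}{(\alpha-1)(d-1)}$. Below this threshold the rate in $n$ is a slower power, which no estimator can improve. The bounds adapt to the intrinsic dimension of the target, and the error from sampling the target is controlled uniformly over sources. For the Lipschitz-regularized KL divergence, the optimal rate under the same tail bound is only $(\ln n)^{1-s}$.
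\end{abstract}

\section{Introduction}

A generative model is trained by making a divergence between a generated distribution $P$ and a target distribution $Q$ small. The two distributions play different roles. The modeler designs $P$ and can control its tails. The target is known only through samples, and it may be heavy-tailed or concentrated on a manifold or a fractal. A useful guarantee should therefore place its assumptions on $P$.

The Lipschitz-regularized $\alpha$-divergence \cite{DM,BDKPR},
\begin{equation}\label{eq:def}
D_\alpha^L(P\|Q)=\sup_{\gamma\in\Lip}\bigl\{\E_P[\gamma]-\E_Q[f_\alpha^*(\gamma)]\bigr\},
\end{equation}
where $\Lip$ denotes the $L$-Lipschitz functions on $\R^d$, has such a guarantee at the population level. Chen et al.\ \cite[Theorem 4.2]{CGKRZ} showed that it is finite for every $Q$ if $P$ has a first moment. Their guarantee for empirical measures $P_m,Q_n$ is much more restrictive. For $d\ge3$ and $\alpha>1$, \cite[Theorem 5.1]{CGKRZ} bounds the mean of
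\[
\Delta_{m,n}=\bigl|D_\alpha^L(P_m\|Q_n)-D_\alpha^L(P\|Q)\bigr|
\]
by $C(m^{-1/d}+n^{-1/d})$, provided that $P$ and $Q$ have moments of respective orders
\begin{equation}\label{eq:old}
s_1>\frac{2d\alpha}{\alpha-1},\qquad s_2>2d+\frac{2d\alpha}{\alpha-1}.
\end{equation}
This excludes the Student-t and Cauchy-type targets in the experiments of that paper, whose authors leave a sharp bound as an open problem. We strengthen both theorems and solve this problem.

\begin{itemize}
\item \textbf{Continuity in the target.} If $P$ has a first moment, $D_\alpha^L(P\|Q)$ is continuous under weak convergence of $Q$. We give an explicit modulus, which is optimal for $\alpha>1$ (Theorem~\ref{thm:cont}). In particular, $\Delta_{m,n}\to0$ almost surely for every target.

\item \textbf{The exact rate of empirical estimation.} Let $\alpha>1$, $\kappa=1/(\alpha-1)$ and $d\ge3$. Suppose that $P(|x|>t)\le\tau(t)$ with $\tau$ integrable. Fix only the unit of length, so that $Q$ gives mass at least $1/2$ to the unit ball. Outside an event of probability at most $e^{-n/8}$, the worst-case mean of $\Delta_{m,n}$ has exact order
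\begin{equation}\label{eq:intro}
\int_0^\infty\tau(t)\min\Bigl\{1,\Bigl(\frac1{m\tau(t)}\Bigr)^{1/d}+\Bigl(\frac{(1+t)^\kappa}{n\tau(t)}\Bigr)^{1/d}\Bigr\}\dd t
\end{equation}
(Theorems~\ref{thm:main} and~\ref{thm:plugin}). Thus \eqref{eq:old} can be replaced by the single condition
\begin{equation}\label{eq:new}
s_1>1+\frac{\alpha}{(\alpha-1)(d-1)},
\end{equation}
and this threshold is optimal. For $d=3$ and $\alpha=2$, the requirements $s_1>12$ and $s_2>18$ become $s_1>2$. For a target with $k$-dimensional support, $k>2$, one can replace $d$ by $k$ in both terms.

\item \textbf{Limits for all estimators.} Below the threshold \eqref{eq:new}, the rate in $n$ is $n^{-(s_1-1)/(s_1+\kappa)}$, and it is minimax optimal. For $\alpha=1$ the minimax rate in $n$ is $(\ln n)^{1-s_1}$ (Theorems~\ref{thm:KL} and~\ref{thm:minimax}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes the setting. Continuity is treated in Section~\ref{sec:cont}, upper bounds in Section~\ref{sec:upper}, and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

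\section{Related work}\label{sec:related}

\textbf{Lipschitz-regularized divergences.} These divergences were introduced in \cite{DM} for KL and in \cite{BDKPR} for general $f$; see also \cite{Terjek}. Those papers express the divergence as an infimal convolution of an $f$-divergence and the Wasserstein-1 distance $W_1$, and relate the optimal test function to an intermediate measure. We use this structure throughout. Finiteness and the variational derivative for arbitrary targets are due to \cite{CGKRZ}. They were recently applied to the generation of extreme events in \cite{Gamage}.

\medskip\noindent\textbf{Empirical estimation of these divergences.} Rates on bounded domains were obtained in \cite{CKRZ}. On unbounded domains, the best rate for \eqref{eq:def} that we know of is \cite[Theorem 5.1]{CGKRZ}. Birrell \cite{Birrell} proves concentration inequalities for $(f,\Gamma)$-divergences and the associated GANs. He allows unbounded data but requires uniformly bounded discriminators, so his results do not cover \eqref{eq:def}. The bounds of \cite{APP} for unbalanced transport concern entropic regularization on compact spaces.

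\medskip\noindent\textbf{Empirical optimal transport.} We borrow several tools from this literature: nested partitions and the distance to the sample as a test function \cite{Dudley,WB}, dyadic shells \cite{FG}, and conditions in the form of tail integrals \cite{DeMe}. Our dimension bound for the source sample follows the lower complexity adaptation argument of \cite{HSM}, which was extended to unbounded spaces in \cite{SH}. Minimax lower bounds for Wasserstein distances appear in \cite{NWR}; our argument uses moment matching as in \cite{LNS,CL}. Results for $W_1(Q_n,Q)$ do not address the main difficulty here, since this distance is infinite when $Q$ has no first moment.

\section{Background}\label{sec:background}

We write $\mu h$ or $\mu[h]$ for $\int h\dd\mu$, $B_R$ for the closed ball of radius $R$ about the origin, and $\bar\mu(t)=\mu(|x|>t)$. The probability measures with a finite first moment form the set $\CP_1$.

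On $[0,\infty)$, let $f_\alpha(x)=\frac{x^\alpha-1}{\alpha(\alpha-1)}$ for $\alpha>1$, and $f_1(x)=x\ln x$. The convex conjugate is $f_\alpha^*=F+c_\alpha$, where $F$ and $G=F'$ are given by
\begin{align*}
\alpha>1:&\quad G(u)=(u_+/\kappa)^\kappa,\quad F(u)=\frac{uG(u)}{1+\kappa},\quad c_\alpha=\frac1{\alpha(\alpha-1)},\quad\kappa=\frac1{\alpha-1};\\
\alpha=1:&\quad G(u)=F(u)=e^{u-1},\quad c_1=0.
\end{align*}
The function $F$ is convex, nonnegative and nondecreasing. For $P\in\CP_1$ and a nonzero finite measure $\nu$, put
\[
D(P\|\nu)=\sup_{\gamma\in\Lip}J(\gamma)-c_\alpha,\qquad J(\gamma)=P\gamma-\nu F(\gamma).
\]
For a probability measure $\nu=Q$ this is $D_\alpha^L(P\|Q)$. A function attaining the supremum is called a \emph{maximizer for $(P,\nu)$}. The following facts are immediate from the definition and Fenchel duality:
\begin{gather}
0\le D(P\|Q)\le\min\{D_\alpha(P\|Q),LW_1(P,Q)\},\qquad D(P\|\delta_0)=L\,P|x|,\label{eq:basic}\\
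D(P'\|\nu)\le D(P\|\nu)+LW_1(P,P').\label{eq:lip}
\end{gather}
Here $D_\alpha$ is the unregularized divergence. We also set
\[
A=L+G^{-1}(4),\qquad w(t)=\begin{cases}\max(1,t)^\kappa,&\alpha>1,\\ e^{L(t-1)_+},&\alpha=1.\end{cases}
\]

\begin{definition}
An \emph{envelope} is a nonincreasing function from $[0,\infty)$ to $[0,1]$ that equals $1$ on $[0,1]$. Throughout, $\tau$ is an integrable envelope, and $\CP(\tau)$ is the set of probability measures $P$ with $\bar P\le\tau$.
\end{definition}

Every $P\in\CP_1$ lies in $\CP(\tau)$ for $\tau=\max(\bar P,\one_{[0,1]})$. If $P^T$ is the image of $P\in\CP(\tau)$ under the metric projection onto $B_T$, then
\begin{equation}\label{eq:proj}
W_1(P,P^T)\le\int_T^\infty\tau(t)\dd t.
\end{equation}

\begin{remark}\label{rem:scale}
The divergence is unchanged if we map $x$ to $x/\rho$ and replace $L$ by $L\rho$. A condition such as $Q(B_1)\ge1/2$ can therefore be arranged for every $Q$. It only fixes the unit of length.
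\end{remark}

\section{Finiteness and continuity of $D_\alpha^L$}\label{sec:cont}

In this section, the constants $C,c>0$ depend only on $\alpha$ and $L$. We begin with a description of maximizers. The existence argument is that of \cite{CGKRZ}, and part (ii) is a form of the optimality condition in \cite{DM,BDKPR}. We include proofs because we need arbitrary finite measures $\nu$. Part (iii) is what removes the assumptions on the target: the optimally reweighted target inherits the tail bound of the source.

\begin{lemma}\label{lem:max}
Let $\alpha\ge1$, $P\in\CP_1$, and let $\nu$ be a finite measure with $\nu(B_\rho)\ge1/4$ for some $\rho\ge1$. A maximizer for $(P,\nu)$ exists. For every maximizer $\gamma$, the measure $\eta=G(\gamma)\nu$ belongs to $\CP_1$, and:
\begin{enumerate}
\item[(i)] $\gamma(x)\le A\rho+L|x|$ for all $x$. In particular, $D(P\|\nu)\le A\rho+L\,P|x|$.
\item[(ii)] $P(\zeta-\gamma)\le\eta(\zeta-\gamma)$ for all $\zeta\in\Lip$.
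\item[(iii)] If $\rho=1$ and $\alpha>1$, then $\bar\eta(2t+A/L)\le\bar P(t)$ for all $t\ge0$.
\item[(iv)] If $\rho=1$ and $\alpha=1$, then $\nu[G(\gamma)^2e^{L|x|}]\le e^{A-1}P[e^{2L|x|}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $J(\gamma)\le\gamma(0)+L\,P|x|-\frac14F(\gamma(0)-L\rho)$, which tends to $-\infty$ as $|\gamma(0)|\to\infty$. A maximizing sequence is thus bounded at the origin and has a locally uniformly convergent subsequence. Its limit is a maximizer, by dominated convergence for $P$ and Fatou's lemma for $\nu$.

Let $\gamma$ be a maximizer. Since $G(u+1)\le C(1+F(u))$, we may differentiate $u\mapsto J(\gamma+u)$ at $0$, which gives $\eta(\R^d)=1$. Hence $G(\gamma(0)-L\rho)\le4$, and (i) follows.

Let $\zeta\in\Lip$ be bounded. The quotient $t^{-1}[F(\gamma+t(\zeta-\gamma))-F(\gamma)]$ is $\nu$-integrable at $t=1$ and decreases to $G(\gamma)(\zeta-\gamma)$ as $t\downarrow0$. By optimality, its integral is at least $P(\zeta-\gamma)$. Monotone convergence shows that $\gamma\in L^1(\eta)$ and that (ii) holds for this $\zeta$. Taking $\zeta=-L\min(|x|,r)$ and letting $r\to\infty$ gives $\eta\in\CP_1$. Truncation and dominated convergence then give (ii) for all $\zeta$.

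By (ii) and Kantorovich--Rubinstein duality, $(P-\eta)\gamma=LW_1(P,\eta)$. An optimal coupling $(X,Y)$ of $P$ and $\eta$ therefore satisfies $\gamma(X)-\gamma(Y)=L|X-Y|$ almost surely. If $\rho=1$, then (i) gives
\[
\gamma(Y)\le A+2L|X|-L|Y|.
\]
For $\alpha>1$, the measure $\eta$ is concentrated on $\{\gamma>0\}$. So $|Y|\le2|X|+A/L$, which proves (iii). For $\alpha=1$, we get $G(\gamma(Y))e^{L|Y|}\le e^{A-1}e^{2L|X|}$, and taking expectations proves (iv).
\end{proof}

Let $d_{BL}(Q,Q')$ be the supremum of $|Qh-Q'h|$ over $1$-Lipschitz functions $h:\R^d\to[0,1]$. It metrizes weak convergence and is at most the total variation distance.

\begin{theorem}[Optimal modulus of continuity]\label{thm:cont}
Let $\alpha\ge1$ and $0<\delta\le1$. Suppose that $P\in\CP(\tau)$, and that $Q,Q'$ are probability measures with $Q(B_1),Q'(B_1)\ge1/4$ and $d_{BL}(Q,Q')\le\delta$. Then
\[
|D(P\|Q)-D(P\|Q')|\le C\omega(\delta),\qquad\omega(\delta)=\int_0^\infty\min\{\tau(t),\delta w(t)\}\dd t.
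\]
If $\alpha>1$, then for every $\tau$ and $\delta$ there are such $P,Q,Q'$ for which the left side is at least $c\,\omega(\delta)$.
\end{theorem}

\begin{proof}
Let $T=\sup\{t:\tau(t)\ge\delta w(t)\}\in[1,\infty)$, so that $\omega(\delta)=\delta\int_0^Tw+\int_T^\infty\tau$. Let $\gamma$ be a maximizer for $(P^T,Q)$. By Lemma~\ref{lem:max}(i), $\tilde\gamma=\min(\gamma,A+LT)$ agrees with $\gamma$ on $B_T$, so it is also a maximizer. The function $F(\tilde\gamma)$ takes values in $[0,F(A+LT)]$ and has Lipschitz constant at most $LG(A+LT)$. Both bounds are at most $C\int_0^Tw$. Hence
\[
D(P^T\|Q)-D(P^T\|Q')\le(Q'-Q)F(\tilde\gamma)\le C\delta\int_0^Tw.
\]
The same holds with $Q$ and $Q'$ exchanged, and \eqref{eq:lip} and \eqref{eq:proj} give the upper bound. The lower bound is Lemma~\ref{lem:pair}(a) with $g=\min(\tau/w,\delta)$ and $Q'=\delta_0$.
\end{proof}

For example, if $\alpha>1$ and $\tau(t)=\min(1,t^{-s})$ with $s>1$, the optimal H\"older exponent in the target is $(s-1)/(s+\kappa)$.

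\begin{corollary}\label{cor:cons}
Let $\alpha\ge1$, $P\in\CP_1$, and let $Q$ be any probability measure. If $W_1(P^{(i)},P)\to0$ and $Q^{(i)}\to Q$ weakly, then $D(P^{(i)}\|Q^{(i)})\to D(P\|Q)$. In particular, $\Delta_{m,n}\to0$ almost surely as $m,n\to\infty$, for i.i.d.\ or stationary ergodic samples.
\end{corollary}

\begin{proof}
Rescale so that $Q(|x|<1)>1/4$. Then $Q^{(i)}(B_1)\ge1/4$ for large $i$. Apply \eqref{eq:lip} and Theorem~\ref{thm:cont}, noting that $\omega(\delta)\to0$ as $\delta\to0$ by dominated convergence. Empirical measures satisfy the hypotheses almost surely by the ergodic theorem.
\end{proof}

The first moment of $P$ cannot be dropped, since without it the divergence from $\delta_0$ is infinite.

\section{Finite-sample estimation of $D_\alpha^L$ for arbitrary targets}\label{sec:upper}

From now on, $P_m$ and $Q_n$ are the empirical measures of independent i.i.d.\ samples $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$. The proofs for this section are in Appendix~\ref{app:upper}. The following notation lets the bounds benefit from any structure that the target has.

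\begin{assumption}\label{ass:S}
The set $S\subset\R^d$ is closed, and there are $k,K>0$ such that, for all $R\ge1$ and $0<\epsilon\le1$, the set $S\cap B_R$ is covered by at most $K\epsilon^{-k}$ balls of radius $\epsilon R$.
\end{assumption}

This holds for $S=\R^d$ with $k=d$. It also holds for a $k$-dimensional subspace or compact submanifold, and for a compact set of upper box dimension less than $k$. For an envelope $\sigma$, not necessarily integrable, let $\CQ(\sigma)$ be the set of probability measures $Q$ supported on $S$ with $Q(B_1)\ge1/2$ and $\bar Q\le\sigma$. By Remark~\ref{rem:scale}, \emph{the choice $S=\R^d$, $\sigma\equiv1$ covers every target.} Constants may now depend on $\alpha,L,k,K$, but not on $d,\tau,\sigma,m,n$.

Define $\phi(N)=1$ for $0\le N\le1$ and, for $N\ge1$,
\[
\phi(N)=\begin{cases}N^{-1/k},&k>2,\\ N^{-1/2}(1+\frac12\ln N),&k=2,\\ N^{-1/2},&k<2.\end{cases}
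\]
Put $\psi_n(a)=a\,\phi(na)$ and $b=\min(\tau/w,\sigma)$. Our rates are
\[
U_m=\int_0^\infty\psi_m(\tau(t))\dd t,\qquad V_n=\int_0^\infty w(t)\,\psi_n(b(t))\dd t.
\]
Both integrands are at most $\tau$, so $U_m$ and $V_n$ tend to zero by dominated convergence. For $k=d\ge3$ and $\sigma\equiv1$, their sum has the order of \eqref{eq:intro}. Finally, let $\CE_n=\{Q_n(B_1)\ge1/4\}$. Hoeffding's inequality gives $\Pr(\CE_n^c)\le e^{-n/8}$. We write $\E[Z;\CE]$ for $\E[Z\one_\CE]$.

\subsection{The case $\alpha>1$}

\begin{theorem}[Finite-sample estimation under minimal assumptions]\label{thm:main}
Let $\alpha>1$ and $Q\in\CQ(\sigma)$. For all $n\ge1$,
\begin{equation}\label{eq:uniform}
\E\Bigl[\sup_{P\in\CP(\tau)}|D(P\|Q_n)-D(P\|Q)|;\,\CE_n\Bigr]\le CV_n.
\end{equation}
Moreover, for every $P\in\CP(\tau)$ and all $m,n\ge1$,
\begin{equation}\label{eq:main}
\E[\Delta_{m,n};\CE_n]\le C(U_m+V_n).
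\end{equation}
\end{theorem}

The proof in \cite{CGKRZ} controls $(Q_n-Q)F(\gamma)$ over all Lipschitz $\gamma$ that are bounded near the origin, which forces moments on $Q$. Lemma~\ref{lem:max}(iii) confines maximizers to a much smaller class. However, it constrains a maximizer for $Q_n$ only with respect to $Q_n$. We therefore differentiate along the segment from $Q$ to $Q_n$. At its interior points the maximizer is constrained with respect to both measures, and the loss near the endpoints turns out to be integrable.

\begin{corollary}[Power-law tails]\label{cor:power}
Let $\alpha>1$, $k>2$, $\tau(t)=\min(1,t^{-s_1})$ and $\sigma(t)=\min(1,t^{-s_2})$, where $s_1>1$ and $s_2\ge0$. Set
\[
s_\star=\frac{\max(s_1+\kappa,s_2)}{1+\kappa},\qquad
r_N(s)=\begin{cases}N^{-1/k},&s>\frac k{k-1},\\ N^{-1/k}\ln(eN),&s=\frac k{k-1},\\ N^{-(1-1/s)},&1<s<\frac k{k-1}.\end{cases}
\]
Then $U_m\asymp r_m(s_1)$ and $V_n\asymp r_n(s_\star)$, with constants that also depend on $s_1,s_2$. In particular, with no tail assumption on the target ($s_2=0$), the rate in \eqref{eq:main} is $m^{-1/k}+n^{-1/k}$ whenever $s_1>1+\frac{\alpha}{(\alpha-1)(k-1)}$.
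\end{corollary}

The next result says exactly when the event $\CE_n$ can be removed.

\begin{proposition}\label{prop:event}
Let $\alpha\ge1$, $P\in\CP_1$ and $Q(B_1)\ge1/2$. Then
\[
\E[\Delta_{m,n};\CE_n^c]\le Ce^{-n/8}\Bigl(1+P|x|+\int_1^\infty(2\bar Q(t))^{n/2}\dd t\Bigr).
\]
If $Q$ has a finite moment of some order $\epsilon>0$, the right side is $O(e^{-n/8})$ for $n\ge4/\epsilon$. If it has none, then $\E\Delta_{m,n}=\infty$ for all $m,n$.
\end{proposition}

\begin{remark}
One experiment in \cite{CGKRZ} uses a Cauchy-type target on a $10$-dimensional subspace of $\R^{110}$. It has no first moment, but it has a moment of some positive order. For a Gaussian source and $\alpha>1$, the results above give $\E\Delta_{m,n}=O(m^{-1/10}+n^{-1/10})$ for large $n$.
\end{remark}

\begin{remark}[Lip-$\alpha$-GANs]
Let $\mathcal G\subset\CP(\tau)$ be any model class, and let $\widehat P\in\mathcal G$ minimize $D(\cdot\|Q_n)$ up to an error $\epsilon$. By \eqref{eq:uniform},
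\[
\E\Bigl[D(\widehat P\|Q)-\inf_{P\in\mathcal G}D(P\|Q);\,\CE_n\Bigr]\le\epsilon+CV_n.
\]
No complexity bound on $\mathcal G$ is needed. For example, the images of a Gaussian under uniformly Lipschitz generators with bounded values at the origin share an envelope with Gaussian decay. For this class $V_n=O(\phi(n))$, whatever the tails of the target.
\end{remark}

\subsection{The KL case}

\begin{theorem}\label{thm:KL}
Let $\alpha=1$ and $Q\in\CQ(1)$. For every $T\in[1,\infty]$,
\[
\E\Bigl[\sup_{P\in\CP(\tau)}|D(P\|Q_n)-D(P\|Q)|;\,\CE_n\Bigr]\le C\int_T^\infty\tau(t)\dd t+C\phi(n)\Bigl(\int_0^Te^{2Lt}\tau(t)\dd t\Bigr)^{1/2}.
\]
\end{theorem}

If $\tau$ has Gaussian decay, $T=\infty$ gives the rate $\phi(n)$. If $\tau(t)=\min(1,t^{-s})$, a small multiple of $\ln n$ for $T$ gives the rate $(\ln n)^{1-s}$. By \eqref{eq:lip}, sampling $P$ as well adds at most $L\,\E W_1(P_m,P)$, which is bounded in \cite{FG}.

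\section{Lower bounds for finite-sample estimation}\label{sec:lower}

In this section $S$ is a linear subspace of dimension $k\ge3$; this includes $S=\R^d$ for $d\ge3$. The proofs are in Appendix~\ref{app:lower}. We first show that the rate of Theorem~\ref{thm:main} is attained by a single pair of distributions, which does not depend on the sample sizes.

\begin{theorem}[Sharpness for every tail bound]\label{thm:plugin}
Let $\alpha>1$. For every $\tau$ and $\sigma$ there are $P\in\CP(\tau)$, $Q\in\CQ(\sigma)$ and $n_0$ such that
\[
\E[\Delta_{m,n};\CE_n]\ge cV_n\qquad\text{for all }m\ge1,\ n\ge n_0.
\]
If $\sigma\ge\tau/w$, and in particular if $\sigma\equiv1$, the right side can be replaced by $c(U_m+V_n)$.
\end{theorem}

For $\sigma\equiv1$ we have $U_m\le V_m$, and $n^{1/k}V_n$ increases to $\int\tau^{1-1/k}w^{1/k}$. Hence the rate $m^{-1/k}+n^{-1/k}$ holds for all $P\in\CP(\tau)$ and all $Q\in\CQ(1)$ \emph{if and only if}
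\[
\int_1^\infty\tau(t)^{1-1/k}\,t^{\frac1{k(\alpha-1)}}\dd t<\infty.
\]
For power laws and $k=d$, this is \eqref{eq:new}. We next allow arbitrary estimators.

\begin{theorem}[Minimax lower bounds]\label{thm:minimax}
Let $\widehat D$ be any measurable function of the two samples. In each of the following cases, there are $P\in\CP(\tau)$ and $Q\in\CQ(\sigma)$ with $\Pr(|\widehat D-D(P\|Q)|\ge c\,r)\ge1/4$.
\begin{enumerate}
\item[(i)] $\alpha>1$, $N=\min(m,n)$ is sufficiently large, and
\[
r=\int_0^\infty\min\Bigl(\tau,\frac1m\Bigr)\dd t+\int_0^\infty w\min\Bigl(b,\frac1n\Bigr)\dd t+\frac{N^{-1/k}}{\ln N}.
\]
\item[(ii)] $\alpha=1$, $\tau(t)=\min(1,t^{-s})$ with $s>1$, $\sigma\equiv1$, $n$ is sufficiently large, and $r=(\ln n)^{1-s}$. Here $c$ also depends on $s$.
\end{enumerate}
\end{theorem}

In the setting of Corollary~\ref{cor:power}, the integrals in (i) have orders $m^{-(1-1/s_1)}$ and $n^{-(1-1/s_\star)}$. So the empirical divergence is minimax optimal up to constants when $s_1,s_\star<k/(k-1)$, and up to logarithmic factors for all $s_1,s_2$.

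\begin{remark}[Choice of $\alpha$]
For finiteness, \cite{CGKRZ} identifies $\alpha=1$ as the most robust choice. For estimation with a polynomial tail bound on $P$, the order is reversed. The threshold \eqref{eq:new} decreases with $\alpha$, and for $\alpha=1$ no polynomial tail bound yields a polynomial rate uniformly over targets.
\end{remark}

\section{Conclusions and discussions}\label{sec:concl}

A first moment of the source suffices for $D_\alpha^L$ to be continuous in, and estimable from samples of, an arbitrary target. For $\alpha>1$ and $d\ge3$, the worst-case error of the empirical divergence is \eqref{eq:intro}.

Three questions are not settled here. We do not claim that the upper bounds are sharp for $k\le2$. The term $U_m$ is shown to be sharp only when $\sigma\ge\tau/w$. Finally, at and above the threshold \eqref{eq:new}, the minimax lower bound differs from the exact rate of the empirical divergence by logarithmic factors.

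\appendix

\section{Notation for the proofs}\label{app:notation}

\textbf{Rate functions.} The function $\phi$ is nonincreasing and $\psi_n$ is nondecreasing. Hence $\psi_n(x)\le(1+x/a)\psi_n(a)$ for $a>0$, and so
\begin{equation}\label{eq:jensen}
\E\psi_n(Z)\le2\psi_n(\E Z)\qquad\text{for every integrable }Z\ge0.
\end{equation}
The formula for $\phi$ gives
\begin{equation}\label{eq:sublinear}
\psi_n(\lambda a)\le C\lambda^{1-1/\max(k,3)}\psi_n(a)\qquad\text{if }\lambda\ge1\text{ and }na\ge1.
\end{equation}
For $N\ge1$, let $\ell(N)=\lfloor(\log_2N)/\max(k,2)\rfloor$. Summing a geometric series gives
\begin{equation}\label{eq:level}
2^{-\ell(N)}+N^{-1/2}\sum_{l=0}^{\ell(N)}2^{l(k/2-1)}\le C\phi(N).
\end{equation}

\noindent\textbf{Shells.} Let $\Omega_0=B_1$ and $\Omega_j=B_{2^j}\setminus B_{2^{j-1}}$ for $j\ge1$. For $\alpha>1$, put $t_j=2^jL/(8A)\le2^j/8$, $w_j=w(t_j)$ and $b_j=b(t_j)$. For $P\in\CP(\tau)$ and $Q\in\CQ(\sigma)$ we have $P(\Omega_j)\le\tau(t_j)$ and $Q(\Omega_j)\le\sigma(t_j)$. Integrating over the intervals $[t_j/2,t_j]$ shows that
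\begin{equation}\label{eq:sums}
\sum_{j\ge0}2^j\psi_m(\tau(t_j))\le CU_m,\qquad\sum_{j\ge0}2^jw_j\psi_n(b_j)\le CV_n.
\end{equation}

\noindent\textbf{Nets.} Let $R\ge1$ and $\Omega\subset S\cap B_R$. By Assumption~\ref{ass:S}, for each $l\ge0$ there is a set $S_l\subset\Omega$ of at most $K2^{lk}$ points such that every point of $\Omega$ is within $2R2^{-l}$ of $S_l$. We call these the nets of $\Omega$.

\section{Proofs of results in Section~\ref{sec:upper}}\label{app:upper}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $P\in\CP_1$, and let $\nu_0,\nu_1$ be finite measures giving mass at least $1/4$ to $B_1$. For $0<\theta<1$, let $\gamma_\theta$ be a maximizer for $(P,\nu_\theta)$, where $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. Then
\[
|D(P\|\nu_1)-D(P\|\nu_0)|\le\int_0^1|(\nu_1-\nu_0)F(\gamma_\theta)|\dd\theta.
\]
\end{lemma}

\begin{proof}
By truncation, the supremum defining $\Phi(\theta)=D(P\|\nu_\theta)$ can be restricted to functions bounded above. So $\Phi$ is a supremum of affine functions, and it is finite by Lemma~\ref{lem:max}. It is therefore convex and lower semicontinuous, hence continuous on $[0,1]$. For $0<\theta<1$, the function $F(\gamma_\theta)$ is integrable for both $\nu_0$ and $\nu_1$. Testing with $\gamma_\theta$ gives
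\[
\Phi(\theta')\ge\Phi(\theta)-(\theta'-\theta)(\nu_1-\nu_0)F(\gamma_\theta),\qquad\theta'\in[0,1].
\]
Thus $\Phi'(\theta)=-(\nu_1-\nu_0)F(\gamma_\theta)$ wherever $\Phi$ is differentiable. Integrate in $\theta$.
\end{proof}

\begin{lemma}[Localized chaining]\label{lem:chain}
Let $\alpha\ge1$, $R\ge1$, and let $\ell\ge0$ be an integer. Let $Q$ be supported on $S$, and let $\Omega\subset B_R$ be a Borel set. There is a random variable $Z\ge0$ with $\E Z\le Cn^{-1/2}\sum_{l=0}^\ell2^{l(k/2-1)}$ such that, almost surely, every $\gamma\in\Lip$ with $\gamma(0)\le A$ satisfies
\[
|(Q_n-Q)[F(\gamma)\one_\Omega]|\le CR\Bigl\{Z\sqrt{Q[G(\gamma)^2\one_\Omega]}+2^{-\ell}(Q+Q_n)[G(\gamma)\one_\Omega]\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume $\Omega\subset S$. Let $S_l$ be the nets of $\Omega$. For $y\in\Omega$, let $\pi_\ell(y)$ be the point of $S_\ell$ nearest to $y$. Recursively, let $\pi_{l-1}(y)$ be the point of $S_{l-1}$ nearest to $\pi_l(y)$. Ties are broken by a fixed ordering. The fibers of $\pi_l$ form nested Borel partitions $\Pi_l$ of $\Omega$, with at most $K2^{lk}$ cells, each of diameter at most $8R2^{-l}$. Put
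\[
\chi_l^2=\sum_{E\in\Pi_l,\ Q(E)>0}\frac{(Q_n(E)-Q(E))^2}{Q(E)},\qquad Z=\sum_{l=0}^\ell2^{-l}\chi_l.
\]
Since $\E\chi_l^2\le K2^{lk}/n$, the bound on $\E Z$ holds. Almost surely, no cell with $Q(E)=0$ contains a sample.

Let $\gamma^{(l)}$ be equal, on each cell of $\Pi_l$, to the infimum of $\gamma$ over that cell. Then $\gamma^{(0)}\le\dots\le\gamma^{(\ell)}\le\gamma$ and $\gamma-\gamma^{(l)}\le8LR2^{-l}$ on $\Omega$. Set $h_0=F(\gamma^{(0)})$ and $h_l=F(\gamma^{(l)})-F(\gamma^{(l-1)})$ for $l\ge1$. Pointwise on $\Omega$,
\[
0\le h_l\le CR2^{-l}G(\gamma),\qquad0\le F(\gamma)-\sum_{l=0}^\ell h_l\le CR2^{-\ell}G(\gamma).
\]
For $h_0$, this holds because $\gamma\le A+LR$ implies $F(\gamma)\le CR\,G(\gamma)$. The other bounds hold because $F'=G$ is nondecreasing. Since $h_l$ is constant on the cells of $\Pi_l$, the Cauchy--Schwarz inequality gives
\[
|(Q_n-Q)[h_l\one_\Omega]|\le\chi_l\sqrt{Q[h_l^2\one_\Omega]}\le CR2^{-l}\chi_l\sqrt{Q[G(\gamma)^2\one_\Omega]}.
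\]
Sum over $l$, and bound the remainder by its integral against $Q+Q_n$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:uniform}]
The supremum is measurable, by \eqref{eq:lip} and the separability of $(\CP_1,W_1)$. We bound it on $\CE_n$ by nonnegative random variables that do not depend on $P$.

\emph{Step 1: bounds on each shell.} Let $P\in\CP(\tau)$, and let $\gamma$ be a maximizer for $(P,\nu)$, where $\nu(B_1)\ge1/4$. Then
\begin{equation}\label{eq:shell}
G(\gamma)\le Cw_j\ \text{ on }\Omega_j,\qquad\nu[G(\gamma)\one_{\Omega_j}]\le\tau(t_j).
\end{equation}
The first bound follows from Lemma~\ref{lem:max}(i). The second is trivial if $t_j\le1$, since $G(\gamma)\nu$ is a probability measure. If $t_j>1$, then $j\ge1$ and $A/L<2^j/8$. Hence $2t_j+A/L<2^{j-1}$, and Lemma~\ref{lem:max}(iii) applies.

Put $M_j(\mu)=\min\{\tau(t_j),w_j\mu(\Omega_j)\}$. By concavity of the minimum,
\begin{equation}\label{eq:M}
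\E M_j(Q_n)\le M_j(Q)\le w_jb_j.
\end{equation}
Let $j_n$ be the largest $j$ with $nb_j\ge1$. It exists because $b_0=1$ and $b_j$ decreases to $0$. Put $T=2^{j_n}$.

\emph{Step 2: removing the outer shells.} Let $\mu\in\{Q,Q_n\}$. Let $\gamma$ and $\zeta$ be maximizers for $(P,\mu)$ and $(P,\mu|_{B_T})$. We use Lemma~\ref{lem:max}(ii), then $F(\zeta)-F(\gamma)\ge G(\gamma)(\zeta-\gamma)$, and finally $F(u)\le uG(u)$:
\begin{align*}
0\le D(P\|\mu|_{B_T})-D(P\|\mu)
&=P(\zeta-\gamma)-\int_{B_T}[F(\zeta)-F(\gamma)]\dd\mu+\int_{B_T^c}F(\gamma)\dd\mu\\
&\le\int_{B_T^c}[(\zeta-\gamma)G(\gamma)+F(\gamma)]\dd\mu
\le\int_{B_T^c}\zeta\,G(\gamma)\dd\mu.
\end{align*}
Since $\zeta\le A+L|x|$, \eqref{eq:shell} bounds the last integral by $C\sum_{j>j_n}2^jM_j(\mu)$. For $j>j_n$ we have $b_j=\psi_n(b_j)$. By \eqref{eq:M} and \eqref{eq:sums}, this bound has mean at most $CV_n$.

\emph{Step 3: the inner shells.} Apply Lemma~\ref{lem:interp} with $\nu_0=Q|_{B_T}$ and $\nu_1=Q_n|_{B_T}$. Fix $\theta\in(0,1)$ and put $\lambda=1/(\theta(1-\theta))$. Then $\nu_0,\nu_1\le\lambda\nu_\theta$. For $j\le j_n$ and $\mu\in\{Q,Q_n\}$, \eqref{eq:shell} therefore gives
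\[
\mu[G(\gamma_\theta)\one_{\Omega_j}]\le C\lambda M_j(\mu),\qquad Q[G(\gamma_\theta)^2\one_{\Omega_j}]\le C\lambda w_j^2b_j.
\]
Use Lemma~\ref{lem:chain} with $\Omega=\Omega_j$, $R=2^j$ and $\ell=\ell(n\lambda b_j)$, and call its random variable $Z_{j,\ell}$. There are countably many pairs $(j,\ell)$, so one null set serves for all $\theta$. We obtain
\[
|(Q_n-Q)[F(\gamma_\theta)\one_{\Omega_j}]|\le H_j(\theta):=C2^j\Bigl\{Z_{j,\ell}\,w_j\sqrt{\lambda b_j}+2^{-\ell}\lambda\bigl(M_j(Q)+M_j(Q_n)\bigr)\Bigr\}.
\]
The right side does not depend on $P$. By \eqref{eq:M}, \eqref{eq:level} and \eqref{eq:sublinear},
\[
\E H_j(\theta)\le C2^jw_j\psi_n(\lambda b_j)\le C\lambda^{1-1/\max(k,3)}\,2^jw_j\psi_n(b_j).
\]
The exponent of $\lambda$ is less than $1$, so this is integrable over $\theta\in(0,1)$. By \eqref{eq:sums}, $\E\int_0^1\sum_{j\le j_n}H_j(\theta)\dd\theta\le CV_n$. Together with Step 2, this proves \eqref{eq:uniform}.
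\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
Let $\CU$ be the set of nonnegative $\gamma\in\Lip$ such that $\gamma(0)\le A$ and
\begin{equation}\label{eq:ctransform}
\gamma(x)=\inf_{y\in S}\{\gamma(y)+L|x-y|\}\qquad\text{for all }x.
\end{equation}
Work on $\CE_n$, and let $\gamma$ be a maximizer for $(P,Q_n)$ or $(P_m,Q_n)$. The function $\tilde\gamma(x)=\inf_{y\in S}\{\gamma_+(y)+L|x-y|\}$ is at least $\gamma$, and $F(\tilde\gamma)=F(\gamma)$ on $S$. So it is also a maximizer, and it lies in $\CU$ by Lemma~\ref{lem:max}(i). Hence
\begin{equation}\label{eq:Pside}
|D(P_m\|Q_n)-D(P\|Q_n)|\le\sum_{j\ge0}\sup_{\gamma\in\CU}|(P_m-P)[\gamma\one_{\Omega_j}]|.
\end{equation}

We bound the entropy of $\CU$ on $B_R$, $R\ge1$. For $x\in B_R$, the infimum in \eqref{eq:ctransform} is attained at a point $y$ with $L|x-y|\le A+LR$, so $|y|\le R':=2R+A/L$. The uniform distance on $B_R$ between two members of $\CU$ is thus at most their uniform distance on $S\cap B_{R'}$. Let $S_l$ be the nets of $S\cap B_{R'}$. Record the integers $\lfloor2^l\gamma(z)/R'\rfloor$ for $z\in S_l$ and $l\le\ell$. Each has at most $C$ possible values if $l=0$. For $l\ge1$, each has at most $C$ possible values given the integer at the nearest point of $S_{l-1}$. So there are at most $\exp(C2^{\ell k})$ records, and two functions with the same record differ by at most $CR2^{-\ell}$ on $B_R$.

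It follows that $\CU$, restricted to $B_R$ and divided by a suitable $CR$, is bounded by $1$ and has uniform entropy at most $Cu^{-k}$ at each scale $u\le1$. Dudley's entropy integral (see \cite[Lemma E.1]{CGKRZ}, adjoining the zero function) now gives, for any $x_1,\dots,x_N\in B_R$ and independent random signs $\xi_i$,
\[
\E_\xi\sup_{\gamma\in\CU}\Bigl|\frac1N\sum_{i=1}^N\xi_i\gamma(x_i)\Bigr|\le CR\inf_{0<\epsilon\le1}\Bigl(\epsilon+N^{-1/2}\int_\epsilon^1u^{-k/2}\dd u\Bigr)\le CR\,\phi(N).
\]
Symmetrize the $j$th term of \eqref{eq:Pside}, and apply this bound conditionally to the $N=mP_m(\Omega_j)$ samples in $\Omega_j$. By \eqref{eq:jensen}, the mean of that term is at most
\[
C2^j\,\E\psi_m(P_m(\Omega_j))\le C2^j\psi_m(\tau(t_j)).
\]
The sum over $j$ is at most $CU_m$ by \eqref{eq:sums}. Adding \eqref{eq:uniform} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
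For $s>1$,
\[
\int_0^\infty\psi_N(\min(1,u^{-s}))\dd u=N^{-1/k}\Bigl(1+\int_1^{N^{1/s}}u^{-s(1-1/k)}\dd u\Bigr)+\int_{N^{1/s}}^\infty u^{-s}\dd u\asymp r_N(s).
\]
This evaluates $U_m$. For $t\ge1$ we have $b(t)=t^{-(1+\kappa)s_\star}$, and the substitution $u=t^{1+\kappa}$ reduces $V_n$ to the same integral with $s=s_\star$, up to constants. If $s_2=0$, then $s_\star<s_1$, and $s_\star>k/(k-1)$ is equivalent to $s_1>1+(1+\kappa)/(k-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:event}]
Let $\rho_n$ be the smallest $\rho\ge1$ with $Q_n(B_\rho)\ge1/4$, so that $\CE_n^c=\{\rho_n>1\}$. For $q\le1/2$ and $3n/4<i\le n$,
\[
q^i(1-q)^{n-i}=2^{-n}(2q)^{2i-n}(4q(1-q))^{n-i}\le2^{-n}(2q)^{n/2}.
\]
Comparing with the binomial law of parameter $1/2$ and using Hoeffding's inequality, we get $\Pr(\rho_n>t)\le e^{-n/8}(2\bar Q(t))^{n/2}$ for $t\ge1$. By \eqref{eq:basic} and Lemma~\ref{lem:max}(i), $\Delta_{m,n}\le A\rho_n+L\,P_m|x|+L\,P|x|$. Integrating over $\CE_n^c$ gives the stated bound. If $Q|x|^\epsilon<\infty$ and $n\ge4/\epsilon$, the integral in it is at most $\int_1^\infty(2\bar Q)^{2/\epsilon}<\infty$.

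Conversely, let $r=\min_i|Y_i|$. Testing with $L(r-|x|)$ gives $D(P_m\|Q_n)\ge Lr-L\,P_m|x|-f_\alpha^*(0)$. If $\E\Delta_{m,n}<\infty$, then $\int_0^\infty\bar Q^n=\E r<\infty$. Hence $\bar Q(t)=O(t^{-1/n})$, and $Q$ has a moment of positive order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
Assume that $M=\int_0^Te^{2Lt}\tau(t)\dd t$ is finite; note that $M\ge1$. By \eqref{eq:lip} and \eqref{eq:proj}, replacing $P$ by $P^T$ costs at most $2L\int_T^\infty\tau$. We have $P^T[e^{2L|x|}]\le1+2LM$. On $\CE_n$, apply Lemma~\ref{lem:interp} to $P^T$ with $\nu_0=Q$ and $\nu_1=Q_n$. With $\lambda=1/(\theta(1-\theta))$, Lemma~\ref{lem:max}(iv) gives, for $\mu\in\{Q,Q_n\}$,
\[
\bigl(\mu[G(\gamma_\theta)\one_{\Omega_j}]\bigr)^2\le\mu[G(\gamma_\theta)^2\one_{\Omega_j}]\le C\lambda Me^{-L2^{j-1}}.
\]
Use Lemma~\ref{lem:chain} with $\ell=\ell(n)$. It bounds $|(Q_n-Q)[F(\gamma_\theta)\one_{\Omega_j}]|$ by a random variable that does not depend on $P$. By \eqref{eq:level}, its mean is at most $C2^je^{-L2^{j-2}}\sqrt{\lambda M}\,\phi(n)$. This is summable in $j$ and integrable in $\theta$.
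\end{proof}

\section{Proofs of results in Section~\ref{sec:lower}}\label{app:lower}

The next lemma builds a pair whose maximizer uses only half of the allowed Lipschitz constant. The other half is then available to exploit the gaps between sample points.

\begin{lemma}\label{lem:pair}
Let $\alpha>1$, and let $S$ be a linear subspace of dimension $k\ge1$. Let $g\ge0$ be nonincreasing, equal to a positive constant on $[0,1]$, and such that $wg\le\tau$. There are probability measures $P\in\CP(\tau)$ and $Q$ on $S$, with $Q(\{0\})\ge1/2$ and $\bar Q\le g$, such that:
\begin{enumerate}
\item[(a)] $D(P\|\delta_0)-D(P\|Q)\ge c\int_0^\infty wg$.
\item[(b)] If $k\ge3$, then $\E D(P_m\|Q_n)-D(P\|Q)\ge c\int_0^\infty w\,\psi_n(g)$ for all $m,n$.
\item[(c)] If $k\ge3$ and $wg=\tau$, then $\E D(P_m\|Q_n)-D(P\|Q)\ge cU_m$ for all $m,n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of scales.} For $j\ge0$, put $g_j=g(2^j)$ and $a_j=2^{j\kappa}g_j\le\tau(2^j)$. Since $\tau$ is integrable and monotone, $2^{j/2}a_j\to0$. Let
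\[
I=\{j\ge0:\ 2^{i/2}a_i\le2^{j/2}a_j\text{ for all }i\ge j\}.
\]
For $j\in I$, we have $\sum_{i\ge j}a_i\le4a_j$ and $\sum_{i\ge j}g_i\le4g_j$. For any $j$, an index $j'\ge j$ that maximizes $2^{i/2}a_i$ over $i\ge j$ belongs to $I$, and $2^ja_j\le2^{-(j'-j)/2}2^{j'}a_{j'}$. Consequently,
\begin{equation}\label{eq:select}
\sum_{j\ge0}2^ja_jh_j\le4\sum_{j\in I}2^ja_jh_j\qquad\text{for every nondecreasing sequence }h_j\ge0.
\end{equation}
The three integrals in (a), (b) and (c) are at most $C\sum_j2^ja_jh_j$ with $h_j=1$, $h_j=\phi(ng_j)$ and $h_j=\phi(ma_j)$, respectively. These sequences are nondecreasing; in (c) this uses $a_j=\tau(2^j)$. By \eqref{eq:select}, it suffices to prove lower bounds by the sums over $I$.

\emph{Construction.} Let $\mu_j$ be uniform on $\Sigma_j=\{x\in S:\frac342^j\le|x|\le2^j\}$. For a small constant $\epsilon>0$ and $u\in[\kappa/2,\kappa]$, set
\[
Q=\Bigl(1-\epsilon\sum_{j\in I}g_j\Bigr)\delta_0+\epsilon\sum_{j\in I}g_j\mu_j,\qquad\gamma(x)=u+\frac L2|x|.
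\]
On $\Sigma_j$ we have $G(\gamma)\asymp2^{j\kappa}$. So $QG(\gamma)$ is finite and continuous in $u$. It is at least $1$ at $u=\kappa$, and at most $2^{-\kappa}+C\epsilon<1$ at $u=\kappa/2$. Choose $u$ so that $P=G(\gamma)Q$ is a probability measure. Then $P(\Sigma_j)\asymp\epsilon a_j$ for $j\in I$.

Given $t\ge0$, let $j$ be the first index in $I$ with $2^j>t$. Then $\bar Q(t)\le4\epsilon g_j\le4\epsilon g(t)$ and $\bar P(t)\le C\epsilon a_j\le C\epsilon\tau(t)$. Fix $\epsilon\le1/8$ so small that $P\in\CP(\tau)$. Convexity of $F$ gives $Q[F(\zeta)-F(\gamma)]\ge P(\zeta-\gamma)$ for all $\zeta\in\Lip$, so $\gamma$ is a maximizer for $(P,Q)$.

\emph{Part (a).} Test $D(P\|\delta_0)$ with $\gamma$. Since $F$ is superadditive on $[0,\infty)$,
\[
D(P\|\delta_0)-D(P\|Q)\ge Q[F(\gamma)-F(u)]\ge Q[F(L|x|/2)]\ge c\sum_{j\in I}2^ja_j.
\]

\emph{Part (b).} Let $v=\frac L2\dist(\cdot,\{Y_1,\dots,Y_n\})$. Then $\gamma+v\in\Lip$, and $v$ vanishes on the support of $Q_n$. Testing with $\gamma+v$ and using the independence of the samples gives
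\[
\E D(P_m\|Q_n)-D(P\|Q)\ge\int\E v(x)\dd P(x).
\]
Let $x\in\Sigma_j$ with $j\in I$, and let $r=c'2^j\phi(ng_j)$ with $c'<1/4$. The ball $B(x,r)$ misses the origin and all the other $\Sigma_i$. Hence $nQ(B(x,r))\le Cng_j(r/2^j)^k\le C(c')^k\le1/2$ for small $c'$. With probability at least $1/2$ this ball contains no $Y_i$, so $\E v(x)\ge Lr/4$. Integrating against $P$ gives the lower bound $c\sum_{j\in I}2^ja_j\phi(ng_j)$.

\emph{Part (c).} Now let $v=\frac L2\dist(\cdot,\{X_1,\dots,X_m\})$. Testing with $\gamma-v$ gives
\[
\E D(P_m\|Q_n)-D(P\|Q)\ge\int\E[F(\gamma)-F(\gamma-v)]\dd Q,
\]
and the integrand is nonnegative. Let $x\in\Sigma_j$ with $j\in I$, and let $r=c'2^j\phi(ma_j)$. As in (b), $mP(B(x,r))\le1/2$ for small $c'$, so $v(x)\ge Lr/2$ with probability at least $1/2$. Also $Lr/2\le\gamma(x)/3$. On that event,
\[
F(\gamma(x))-F(\gamma(x)-v(x))\ge\frac{Lr}2\,G\bigl(\tfrac23\gamma(x)\bigr)\ge c\,r\,G(\gamma(x)).
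\]
Since $G(\gamma)Q=P$, integration gives the lower bound $c\sum_{j\in I}2^ja_j\phi(ma_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
Apply Lemma~\ref{lem:pair} with $g=b$. Then $Q\in\CQ(\sigma)$ and $\E\Delta_{m,n}\ge cV_n$. If $\sigma\ge\tau/w$, then $wb=\tau$, and $\E\Delta_{m,n}\ge c(U_m+V_n)$. Since $\bar Q\le\min(\tau,1/2)$, Proposition~\ref{prop:event} gives $\E[\Delta_{m,n};\CE_n^c]\le Ce^{-n/8}\int_0^\infty\tau$ for $n\ge2$. This is $o(V_n)$ uniformly in $m$, because $V_n\ge n^{-1/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We use Le Cam's two-point bound. Suppose that two admissible pairs have divergences differing by $2a$, and that the laws of their samples are within $1/2$ in total variation. Then, under one of the pairs, $|\widehat D-D|\ge a$ with probability at least $1/4$.

(i) It suffices to treat each of the three terms separately.

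\emph{First term.} Take $Q=\delta_0$. Compare $P=\delta_0$ with a distribution whose tail function is the right-continuous version of $\min(\tau,\frac1{2m})$. The sample laws are within $1/2$ in total variation. By \eqref{eq:basic}, the divergences differ by $L\int\min(\tau,\frac1{2m})$.

\emph{Second term.} Take $(P,Q)$ from Lemma~\ref{lem:pair} with $g=\min(b,\frac1{2n})$, and compare it with $(P,\delta_0)$. The sample laws are within $n\bar Q(0)\le1/2$ in total variation. Part (a) of the lemma gives the required separation.

\emph{Third term.} Choose $2N$ distinct points $z_i,z_i'\in S\cap B_1$ in a cubic lattice of mesh $h\asymp N^{-1/k}$, with $|z_i-z_i'|=h$. For $\theta\in[-1,1]^N$, put
\[
\mu_\theta=\frac1{2N}\sum_{i=1}^N\bigl[(1+\theta_i)\delta_{z_i}+(1-\theta_i)\delta_{z_i'}\bigr].
\]
These measures lie in both $\CP(\tau)$ and $\CQ(\sigma)$. We claim that both $D(\mu_\theta\|\mu_0)$ and $D(\mu_0\|\mu_\theta)$ equal
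\begin{equation}\label{eq:l1}
\frac{Lh}{2N}\sum_{i=1}^N|\theta_i|+O(h^2),
\end{equation}
uniformly in $\theta$. The upper bound follows from $D\le LW_1$. For the lower bound, assign the values $\kappa\pm Lh/2$ to the two points of each pair, with the larger value where the first measure exceeds the second. This function is $L$-Lipschitz on the $2N$ points, so it extends to a member of $\Lip$. Since $f_\alpha^*(\kappa)=\kappa$ and $G(\kappa)=1$, we have $f_\alpha^*(u)\le u+C(u-\kappa)^2$ near $\kappa$. This gives \eqref{eq:l1}.

Let $q$ be the smallest even integer with $q\ge\ln N$. By \cite[Lemma 1]{CL} and Bernstein's theorem on the polynomial approximation of $|t|$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $q$ and with $\pi_1|t|-\pi_0|t|\ge c/q$. Let a distribution that is sampled $N$ times be $\mu_\theta$, and let the other be $\mu_0$. Draw $\theta$ from $\pi_0^{\otimes N}$ or from $\pi_1^{\otimes N}$.

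The indices of the pairs containing the $N$ samples are uniform and independent of $\theta$. The probability that some pair receives more than $q$ samples is at most $N/q!=o(1)$. Otherwise, given the indices, the likelihood is a product of polynomials of degree at most $q$ in the separate $\theta_i$. It then has the same mean under both priors. So the two laws of the data are within $o(1)$ in total variation.

By \eqref{eq:l1} and Chebyshev's inequality, under $\pi_a^{\otimes N}$, $a\in\{0,1\}$, the divergence lies within $O(h^2+hN^{-1/3})=o(h/q)$ of $\frac{Lh}2\pi_a|t|$ with probability $1-o(1)$. The two centers differ by at least $ch/q$. Hence, under one of the priors, $|\widehat D-D|\ge c'h/q$ with probability at least $1/2-o(1)$. The same then holds for some fixed $\theta$.

(ii) Let $R=2\ln(2n)/L$, which exceeds $1$ for large $n$. Take $z\in S$ with $|z|=R$, and put $a=R^{-s}$ and $q=a/(2n)$. Let
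\[
P=(1-a)\delta_0+a\delta_z,\qquad Q=(1-q)\delta_0+q\delta_z.
\]
By \eqref{eq:basic}, $D(P\|\delta_0)=LaR=2a\ln(2n)$, whereas $D(P\|Q)\le D_1(P\|Q)\le a\ln(2n)$. The difference is at least $c(\ln n)^{1-s}$. The sample laws of $(P,\delta_0)$ and $(P,Q)$ are within $nq\le1/2$ in total variation, so the two-point bound applies.
\end{proof}

\end{document}
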